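# ON LOCAL CONVERGENCE OF THE MODIFIED TRUST REGION METHOD: THE EXACT RANGE OF THE RADIUS EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified trust region method for nonlinear equations takes two steps with one Jacobian, each within a radius proportional to the $\delta$-th power of the current residual. We ask for which $\delta>0$ a run that starts near a solution must converge, when the subproblems are solved exactly. If the Jacobian is Hölderian continuous of order $v$ and a linearized Hölderian error bound of order $\alpha$ holds, local convergence is guaranteed exactly when $\alpha>\delta(1-(1+v)\delta)$. The method converges locally at every solution of every real analytic system if and only if $\delta\ge 1/2$. For each $\delta<1/2$ we construct a polynomial system on which some runs, starting arbitrarily near a solution, accumulate on a whole circle of solutions. For $\delta<1/4$ this can happen for an open set of starting points. If the second radius is capped by the first, every $\delta>0$ gives local convergence under the same assumptions.

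*2020 Mathematics Subject Classification.* 65H10, 65K05, 90C30.

*Key words and phrases.* Nonlinear equations, modified trust region method, Hölderian error bound, nonisolated solutions, convergence of iterates.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with Jacobian $J$, and suppose that the system

$$F(x)=0\tag{1}$$

has a nonempty solution set $X^*$. All norms are Euclidean, and we write $F_k=F(x_k)$ and $J_k=J(x_k)$.

The trust region method of Fan [5] computes a step $d_k$ from

$$\min_d\ \|F_k+J_kd\|^2\quad\text{s.t.}\quad \|d\|\le\Delta_k=\mu_k\|F_k\|^\delta .\tag{2}$$

The modified method of Fan and Lu [6] puts $y_k=x_k+d_k$ and uses the same Jacobian to compute a second step $\bar d_k$ from

$$\min_d\ \|F(y_k)+J_kd\|^2\quad\text{s.t.}\quad \|d\|\le\bar\Delta_k=\mu_k\|F(y_k)\|^\delta .\tag{3}$$

The two steps are tested together by the ratio $r_k=\mathrm{Ared}_k/\mathrm{Pred}_k$, where

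$$\begin{aligned}\mathrm{Ared}_k&=\|F_k\|^2-\|F(y_k+\bar d_k)\|^2,\\ \mathrm{Pred}_k&=\|F_k\|^2-\|F_k+J_kd_k\|^2+\|F(y_k)\|^2-\|F(y_k)+J_k\bar d_k\|^2 .\end{aligned}\tag{4}$$

The updates are

$$x_{k+1}=\begin{cases}y_k+\bar d_k,& r_k\ge c_0,\\ x_k,& r_k<c_0,\end{cases}\qquad \mu_{k+1}=\begin{cases}c_3\mu_k,& r_k<c_1,\\ \mu_k,& c_1\le r_k\le c_2,\\ \min\{c_4\mu_k,M\},& r_k>c_2.\end{cases}\tag{5}$$

Ma and Fan [8] studied this method when $J$ is Hölderian continuous of order $v$ and the Hölderian error bound

$$\operatorname{dist}(x,X^*)=O(\|F(x)\|^\gamma)\tag{6}$$

holds near a solution $x^*$, with $0<\gamma\le1$. They obtained a convergence order for $\frac1{\gamma(1+v)}<\delta<\gamma$, assuming that the iterates approach $X^*$ and remain near $x^*$. This range is empty at an isolated solution with singular Jacobian, because there $\gamma\le\frac1{1+v}$ (cf. [2, Proposition 1]).

We ask when the two radius rules themselves force the iterates to remain near $x^*$ and converge. The second rule needs particular attention. No descent is required at $y_k$, so $\bar\Delta_k$ may be much larger than $\Delta_k$.

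**Definition 1.1.** The method *converges locally* at $x^*\in X^*$ if, for every $\varepsilon>0$, all runs with $x_1$ sufficiently close to $x^*$ stay within distance $\varepsilon$ of $x^*$ and converge to a point of $X^*$.

**Definition 1.2.** $F$ satisfies a *linearized Hölderian error bound* of order $\alpha\in(0,1]$ at $x^*\in X^*$ if there are $\kappa>0$ and $\eta\in(0,1)$ such that every $x$ near $x^*$ admits a vector $h$ with

$$\|F(x)+J(x)h\|\le\eta\|F(x)\|,\qquad \|h\|\le\kappa\|F(x)\|^\alpha .\tag{7}$$

The first inequality in (7) is the usual inexact Newton condition (cf. [4]). We shall see that (7) holds with $\alpha=\gamma$ in the setting of [8], and with some $\alpha$ at every solution of an analytic system. Our main result is that, under (7) and Hölderian continuity of $J$, local convergence is guaranteed if and only if

$$\alpha>\delta\bigl(1-(1+v)\delta\bigr).\tag{8}$$

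For instance, let $v=1$. If $\alpha>1/8$, all exponents $\delta$ are admissible. If $\alpha\le1/8$, failure is possible precisely when $|4\delta-1|\le\sqrt{1-8\alpha}$. The one-step method of [5] has no such exceptional interval.

Convergence of iterates without regularity is usually derived from the Łojasiewicz gradient inequality. Absil, Mahony and Andrews [1] and Noll and Rondepierre [9] treated trust region methods in this way, with additional conditions on the steps, the models or the acceptance test. Rebjock and Boumal [11] observed that a trust region method with exact Hessians and exactly solved subproblems can leave a neighbourhood of a nonisolated minimizer. Pauwels [10] proved convergence of bounded iterates of a proximal Gauss-Newton method for definable data. Ahookhosh et al. [2] proved local convergence of a Levenberg-Marquardt method whose parameter is restricted in terms of the Łojasiewicz exponent.

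In the last two methods a quadratic penalty ties the length of a step to its model reduction. Subproblems (2) and (3) have no such penalty, and their solutions may move far in directions that hardly change the model. Our sufficiency proof takes the telescoping argument from [1] and uses (7) in place of the gradient inequality. Most of the work lies in proving that (8) is necessary.

Section 2 states the algorithm and verifies (7) for two classes of systems. Section 3 proves local convergence and gives a rate. Section 4 constructs the counterexamples, and Section 5 contains concluding remarks.

## 2. The algorithm and the linearized error bound

We use the algorithm in the form considered in [8].

**Algorithm 2.1.**

*Step 0.* Choose $x_1\in\mathbb R^n$ and constants $0<c_0<c_1<c_2<1$, $0<c_3<1<c_4$, $\mu_1>0$, $M>c_4\mu_1$, $\delta>0$. Put $k=1$.

*Step 1.* Stop if $J_k^TF_k=0$. Otherwise take any solution $d_k$ of (2) and then any solution $\bar d_k$ of (3).

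*Step 2.* Evaluate $r_k$, apply (5), increase $k$ by one and return to Step 1.

A run that stops is regarded as an eventually constant sequence. We call the algorithm *capped* if the radius in (3) is replaced by any $\bar\Delta_k\in[0,\Delta_k]$. One such choice is $\mu_k\min\{\|F_k\|,\|F(y_k)\|\}^\delta$. The choice $\bar\Delta_k=0$ gives the one-step method of [5]. In every case $\mu_k\le M$ and $\|F_k\|$ is nonincreasing.

Let $\mathcal N(x^*,b)$ be the closed ball of radius $b$ about $x^*\in X^*$.

**Assumption 2.2.** There is $b>0$ such that the following hold.

(i) For some $v\in(0,1]$ and $\kappa_{hj}>0$,

$$\|J(x)-J(y)\|\le\kappa_{hj}\|x-y\|^v,\qquad x,y\in\mathcal N(x^*,b).\tag{9}$$

(ii) The linearized Hölderian error bound (7) of order $\alpha$ holds on $\mathcal N(x^*,b)$.

We reduce $b$ so that $\|F\|\le1$ on the ball. Integrating (9) gives

$$\|F(y)-F(x)-J(x)(y-x)\|\le\kappa_{hj}\|y-x\|^{1+v},\qquad x,y\in\mathcal N(x^*,b).\tag{10}$$

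The next lemma uses three standard facts about globally subanalytic sets and functions (see [3, 12]).

- The class contains analytic functions restricted to closed balls, and it is closed under first-order definitions.
- A globally subanalytic family of nonempty sets has a globally subanalytic selection.
- A bounded globally subanalytic function of $t>0$ is, for small $t$, a convergent power series in $t^{1/m}$ for some integer $m\ge1$.

Part (ii) of the lemma is a variant of the curve selection argument behind Łojasiewicz inequalities (cf. [7, 12]), included for completeness.

**Lemma 2.3.** (i) If (9) holds and (6) holds with $\gamma(1+v)>1$, then (7) holds near $x^*$ with $\alpha=\gamma$.

(ii) If $F$ is real analytic near $x^*$, then Assumption 2.2 holds with $v=1$ and some $\alpha\in(0,1]$.

*Proof.* (i) Let $x+h$ be a solution nearest to $x$. Then $\|h\|=O(\|F(x)\|^\gamma)$, and (10) gives

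$$\|F(x)+J(x)h\|=O(\|F(x)\|^{\gamma(1+v)})=o(\|F(x)\|).$$

(ii) Work on a small closed ball about $x^*$. We may suppose that $F\not\equiv0$ there. Define

$$\ell(x)=\min\Bigl\{1,\ \inf\bigl\{\|h\|:\|F(x)+J(x)h\|\le\tfrac12\|F(x)\|\bigr\}\Bigr\},$$

with $\inf\emptyset=\infty$. For small $t>0$, let $\psi(t)>0$ be the supremum of $\ell$ over the points of the ball with $\|F(x)\|=t$. Select a globally subanalytic curve $x(t)$ in the ball with $\|F(x(t))\|=t$ and $\ell(x(t))\ge\psi(t)/2$.

Both $x(t)$ and $g(t)=F(x(t))/t$ are bounded. Their expansions give $t\,x'(t)=O(t^{1/m})$ for some $m$, and $t\,g'(t)\to0$. Differentiating $F(x(t))=t\,g(t)$, we obtain

$$F(x(t))-tJ(x(t))x'(t)=-t^2g'(t)=o(t).$$

Hence $\psi(t)\le2\|t\,x'(t)\|=O(t^{1/m})$ for small $t$. In particular $\psi(t)<1$, so (7) holds near $x^*$ with $\eta=1/2$ and $\alpha=1/m$. At solutions we take $h=0$. $\square$

## 3. Local convergence and convergence rate

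Write $f_k=\|F_k\|$ and $a_+=\max\{a,0\}$. Put $\hat\delta=\delta\min\{1,(1+v)\delta\}$ for Algorithm 2.1, and $\hat\delta=\delta$ for the capped algorithm. Define

$$\omega=\hat\delta-(\delta-\alpha)_+,\qquad \beta=\max\Bigl\{\delta,\ \frac1{1+v},\ \frac{1-\alpha}{v}\Bigr\}.\tag{11}$$

Then $\omega\le\alpha\le1$. For Algorithm 2.1, $\omega>0$ is equivalent to (8). For the capped algorithm, $\omega=\min\{\alpha,\delta\}>0$.

Since $\mu_k\le M$, we can fix $b_1\in(0,b]$ such that $y_k$ and $y_k+\bar d_k$ lie in $\mathcal N(x^*,b)$ whenever $x_k\in\mathcal N(x^*,b_1)$. The letters $c$ and $C$ denote positive constants that may change from line to line. The two lemmas below apply to both versions of the algorithm.

**Lemma 3.1.** Let Assumption 2.2 hold. If $x_k\in\mathcal N(x^*,b_1)$ and $f_k>0$, then $J_k^TF_k\ne0$ and

$$\mathrm{Pred}_k\ge c f_k^2\min\{1,\Delta_kf_k^{-\alpha}\},\tag{12}$$

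$$\|d_k+\bar d_k\|\le C\mu_kf_k^{\hat\delta},\tag{13}$$

with constants independent of the run.

*Proof.* Take $h$ from (7) at $x_k$. It strictly reduces the convex model in (2), so $J_k^TF_k\neq0$. With $\lambda=\min\{1,\Delta_k/(\kappa f_k^\alpha)\}$, the step $\lambda h$ is feasible. Therefore

$$\|F_k+J_kd_k\|\le(1-\lambda)f_k+\lambda\eta f_k .$$

The first difference in $\mathrm{Pred}_k$ is thus at least $(1-\eta)\lambda f_k^2$, and the second is nonnegative. This proves (12).

For the capped algorithm (13) is immediate. Otherwise it follows from

$$\|F(y_k)\|\le f_k+\kappa_{hj}\Delta_k^{1+v}\le Cf_k^{\min\{1,(1+v)\delta\}}.\qquad\square$$

**Lemma 3.2.** Under Assumption 2.2, there is $\varepsilon_0>0$ such that $r_k\ge c_1$ whenever $x_k\in\mathcal N(x^*,b_1)$ and $0<\Delta_k\le\varepsilon_0f_k^\beta$.

*Proof.* Take $\varepsilon_0\le1$. Then $\Delta_k^{1+v}\le f_k$, so $\|F(y_k)\|\le Cf_k$ and $\|\bar d_k\|\le C\Delta_k$. By (10), the vectors

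$$F(y_k)-(F_k+J_kd_k)\quad\text{and}\quad F(y_k+\bar d_k)-(F(y_k)+J_k\bar d_k)$$

are $O(\Delta_k^{1+v})$. All vectors whose norms occur in (4) are therefore $O(f_k)$, and

$$|\mathrm{Ared}_k-\mathrm{Pred}_k|\le Cf_k\Delta_k^{1+v}.$$

By (11) and (12),

$$|r_k-1|\le C\max\{\Delta_k^{1+v}f_k^{-1},\ \Delta_k^vf_k^{\alpha-1}\}\le C\varepsilon_0^v .$$

It remains to choose $\varepsilon_0$ small. $\square$

**Theorem 3.3.** Let Assumption 2.2 hold. Suppose that (8) holds or that the algorithm is capped. Then there are a neighbourhood $U$ of $x^*$ and a constant $C$ such that every run with $x_{k_0}\in U$ for some $k_0$ converges to a solution, and

$$\sum_{j\ge k}\|x_{j+1}-x_j\|\le C\|F_k\|^\omega,\qquad k\ge k_0.\tag{14}$$

In particular, the method converges locally at $x^*$. If $\beta\le\alpha$, the convergence is R-linear. If $\beta>\alpha$, then

$$\|F_k\|=O\bigl(k^{-1/(\beta-\alpha)}\bigr).\tag{15}$$

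*Proof.* Consider an accepted step with $x_k\in\mathcal N(x^*,b_1)$. Since $f_k^2-f_{k+1}^2\le2f_k(f_k-f_{k+1})$, (12) gives

$$f_k-f_{k+1}\ge cf_k\min\{1,\mu_kf_k^{\delta-\alpha}\}.\tag{16}$$

Because $\mu_k\le M$ and $f_k\le1$, the right side is at least $c\mu_kf_k^{1+(\delta-\alpha)_+}$. Using (13) and the concavity of $t^\omega$, we get

$$\|x_{k+1}-x_k\|\le Cf_k^{\omega-1}(f_k-f_{k+1})\le C_1(f_k^\omega-f_{k+1}^\omega),\tag{17}$$

where $C_1$ is independent of the run. This also holds for rejected steps.

Let $U=\{x:\|x-x^*\|+C_1\|F(x)\|^\omega<b_1\}$. By induction and (17), a run that enters $U$ remains in $\mathcal N(x^*,b_1)$ and satisfies (14). Hence it converges. By Lemma 3.1 it can stop only at a solution, so suppose that $f_k>0$ for all $k$. From now on constants may depend on the run.

By Lemma 3.2, $\mu_k$ is reduced only when $\mu_k>\varepsilon_0f_k^{\beta-\delta}$. Since $f_k^{\beta-\delta}$ is nonincreasing, induction yields

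$$\mu_k\ge\underline\mu f_k^{\beta-\delta}\quad(k\ge k_0),\qquad \underline\mu=\min\{\mu_{k_0},c_3\varepsilon_0\}.$$

By (16), every accepted step then satisfies $f_{k+1}\le f_k\bigl(1-cf_k^{(\beta-\alpha)_+}\bigr)$.

Let $n_k$ and $m_k$ count the accepted and rejected steps among iterations $k_0,\dots,k-1$. If $\beta\le\alpha$, then $n_k=O(1+\log(1/f_k))$. If $\beta>\alpha$, each accepted step increases $f_k^{\alpha-\beta}$ by at least a positive constant, so $n_k=O(f_k^{\alpha-\beta})$. Moreover,

$$\underline\mu f_k^{\beta-\delta}\le\mu_k\le Mc_4^{n_k}c_3^{m_k},$$

which gives $m_k=O(1+n_k+\log(1/f_k))$. Since $n_k+m_k=k-k_0$, the stated rates for $f_k$ follow. Thus the limit is a solution, and (14) transfers the R-linear rate to the iterates. $\square$

**Remark 3.4.** Taking $\delta=1$ in (14) shows that Assumption 2.2 implies (6) with $\gamma=\alpha$.

**Remark 3.5.** The cap $\bar\Delta_k=\mu_k\min\{\|F_k\|,\|F(y_k)\|\}^\delta$ does not affect the convergence order in the range treated in [8]. There we have $\alpha=\gamma>\delta=\beta$, so $\mu_k\ge\underline\mu$ and the step to a nearest solution is eventually feasible for (2). By (10), $\|F(y_k)\|=O(f_k^{(1+v)\delta})=o(f_k)$, and the cap is eventually inactive.

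## 4. Sharpness of the condition

In this section Algorithm 2.1 is not capped, and its parameters are fixed. Let $\nu=1+v$ with $v\in(0,1]$. For use in Theorem 4.6 only, we also allow $\nu=4$, $v=3$. Suppose that $0<\alpha\le\delta(1-\nu\delta)$, and put

$$p=1/\alpha,\qquad q=p\delta,\qquad \theta=p-\nu q-\nu,\qquad \mu=\mu_1 .$$

Then $q(1-\nu\delta)\ge1$ and $p-\nu q\ge1/\delta>\nu$. Hence

$$1<q<p,\qquad 0<\theta<p-1,\qquad \nu q\delta\le q-1.\tag{18}$$

Fix $\rho\in(c_1,c_2)$ and $B>0$ with $(B\mu^\nu)^\delta=4$. Choose integers $K\ge7p$ and $N\ge L+3p$, where $L=K(1+\theta)$.

The Euclidean variables are $x=(w,u,t,z)\in\mathbb R^3\times\mathbb C\cong\mathbb R^5$, and we write $s=u-w$. For $a\in\mathbb C$ let

$$G_a=|w|^K-t\,|w|^{K-p+v}|s|^\nu(w+as).$$

Define $F=(H_1,H_2,H_3,P,Q)$, with values in $\mathbb R^2\times\mathbb C\times\mathbb R^2\cong\mathbb R^6$, by

$$\begin{gathered}H_1=|w|^p-t\,|w+a_1s|^\nu|s|^\nu,\qquad H_2=t^KG_{a_2},\qquad H_3=z\,G_{a_3},\\ P=|u|^Ns,\qquad Q=B|s|^\nu .\end{gathered}\tag{19}$$

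The constants $a_1,a_2\in\mathbb R$ and $a_3\in\mathbb C$ are determined by

$$\begin{aligned}p-\nu+\nu a_1&=p(1-\rho),\\ p-\nu+a_2&=K(1-\rho-\theta\rho),\\ p-\nu+a_3&=K(1-\rho)+i .\end{aligned}\tag{20}$$

When $\nu\in\{2,4\}$ and $p$ is an integer, we delete all absolute value signs in the definition of $F$. Then $F$ is a polynomial map, and the arguments below are unchanged.

To obtain a square system, add a sixth variable on which $F$ does not depend. The first five coordinates of any solution of (2) or (3) then solve the corresponding five-variable subproblem. The sixth coordinate of the minimum norm solution is zero. We therefore work in $\mathbb R^5$, and take $x^*=(0,0,0,1)$.

The example works as follows. The first step lowers $w$ and moves away from the hyperplane $s=0$. The component $Q$ then dominates the residual and enlarges the second radius. The component $P$ makes the second step return towards the hyperplane, and $H_3$ makes it use the extra room to rotate $z$. The variable $t$ adjusts itself so that $H_1$ nearly vanishes at the intermediate point, which keeps the second predicted reduction small.

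**Lemma 4.1.** For $v\le1$, the map (19) satisfies Assumption 2.2 at $x^*$ with the given $v$ and $\alpha$.

*Proof.* Every absolute value in $F$ is that of a linear form and is raised to a power at least $1+v$. This gives (9).

Use the coordinates $(w,t,z,s)$. Write $F=\Phi+\Psi$, where $\Phi$ consists of the first term of $H_1$ and the component $Q$. Inspection of (19) shows that, as $x\to x^*$,

$$\|\Psi\|+|w|\,\|\partial_w\Psi\|+|s|\,\|\partial_s\Psi\|=o(|w|^p+|s|^\nu).$$

Thus $\|F\|$ is comparable to $|w|^p+|s|^\nu$. Let $h$ change $(w,s)$ by $-(w/p,s/\nu)$ and leave $t,z$ fixed. Then $\Phi+\Phi'h=0$, so $\|F+Jh\|=o(\|F\|)$. Also $\|h\|=O(\|F\|^{1/p})$, because $p>\nu$. $\square$

For $w>0$ define

$$D=\mu w^q,\qquad \tau=D/w,\qquad \epsilon=\mu^\nu t\,w^{-\theta}-1,\qquad S(w)=\min\{w^N,\ w^{2N/v}/D\}.$$

For a sufficiently small $w_0>0$, let

$$\Omega=\bigl\{x:\ 0<w\le w_0,\ \ |\epsilon|\le\tau^{3/2},\ \ |z|\le2,\ \ |s|\le S(w)\bigr\}.\tag{21}$$

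All $O$ and $o$ estimates below are uniform on $\Omega$ as $w\to0$. On $\Omega$ we have

$$|s|+|s|^v=O(w^N),\qquad w^{3p}=O(\tau^2\min\{t,D\}).$$

For $x\in\Omega$, let $d$, $y=x+d$ and $\bar d$ be given by (2) and (3) with $x_k=x$ and $\mu_k=\mu$. Put $x^+=T(x)=y+\bar d$. Coordinates of $y$ carry the subscript $y$, and $e_w=(1,0,0,0)$ in the Euclidean variables.

**Lemma 4.2.** For $x\in\Omega$ we have $d=-De_w+O(w^{3p})$. Both $Q(y)$ and $\|F(y)\|$ equal $(1+o(1))BD^\nu$, and

$$\begin{aligned}H_1(y)&=-w^p\bigl[\epsilon+p(1-\rho)\tau+O(\tau^2)\bigr],\\ H_2(y)&=-t^Kw^K\bigl[\epsilon+K(1-\rho-\theta\rho)\tau+O(\tau^2)\bigr],\\ H_3(y)&=-w^K\bigl[z\epsilon+z\bigl(K(1-\rho)+i\bigr)\tau+O(\tau^2)\bigr].\end{aligned}\tag{22}$$

*Proof.* For $\|h\|\le1$,

$$F(x)+J(x)h=(w^p+pw^{p-1}h_w,\ 0,\dots,0)+O(w^{K-1}).\tag{23}$$

In particular, the first radius is $\Delta=D(1+O(w^{K-1-p}))=o(w)$. Comparing $d$ with the feasible step $-\Delta e_w$ in (23), we obtain $0\le d_w+\Delta=O(w^{K-p})$. Hence

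$$\|d+\Delta e_w\|^2\le2\Delta(d_w+\Delta)=O(w^{6p}),$$

which proves the first assertion. It follows that

$$w_y=w(1-\tau+O(\tau^2)),\quad s_y=D(1+O(\tau^2)),\quad t_y=t(1+O(\tau^2)),\quad z_y=z+O(\tau^2).$$

By the definitions of $\theta$ and $\epsilon$, we have $t_ys_y^\nu=w^{p-\nu}(1+\epsilon+O(\tau^2))$. Expanding to first order in $\tau$ gives

$$\begin{aligned}H_1(y)&=-w^p[\epsilon+(p-\nu+\nu a_1)\tau+O(\tau^2)],\\ G_a(y)&=-w^K[\epsilon+(p-\nu+a)\tau+O(\tau^2)].\end{aligned}$$

Together with (20), this yields (22). Finally, every component of $F(y)$ other than $Q(y)$ is $O(w^p)=o(D^\nu)$. $\square$

**Lemma 4.3.** On $\Omega$ the steps $d$ and $\bar d$ are unique, and $T$ is continuous. The step $\bar d$ is the unconstrained minimizer in (3), with $\|\bar d\|\le3\tau$ and $\bar d_w=O(w\tau)$. With $\chi=1+\frac1K-\frac{1+\theta}{p}\in(0,1)$,

$$w^+=w\bigl(1-\rho\tau+O(\tau^{3/2})\bigr),\qquad \epsilon^+=\chi\epsilon+O(\tau^2),\qquad z^+=z+i\tau z+O(\tau^{3/2}),\tag{24}$$

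$$s^+=-(\nu B^2+o(1))\,w^{-2N}D^\nu|s|^v\operatorname{sgn}s+O(\tau|d_u|+\tau|s|).\tag{25}$$

*Proof.* Use the coordinates $(w,t,z,s)$ and put $H=(H_1,H_2,H_3)$. Let $A$ be the derivative of $H$ at $x$ with respect to $(w,t,z)$, and let $H_s$ be its derivative with respect to $s$. Let $A_0$ be the derivative of $(w^p,t^Kw^K,zw^K)$. The matrix $A_0$ is triangular, and

$$\|A_0^{-1}\|=O(w^{-L}),\qquad A=A_0+O(w^N),\qquad H_s=O(w^N).$$

Consider a step that changes $(w,t,z)$ by $\xi$ and $s$ by $\sigma$. Its model residual in (3) has the components

$$\begin{aligned}R_1&=H(y)+A\xi+H_s\sigma,\\ R_2&=u_y^Ns_y+u^N\bigl(\sigma+Ns(\xi_w+\sigma)/u\bigr),\\ R_3&=Q(y)+g\sigma,\qquad g=\nu B|s|^v\operatorname{sgn}s .\end{aligned}\tag{26}$$

The affine map $(\xi,\sigma)\mapsto(A_0^{-1}R_1,u^{-N}R_2)$ has linear part $I+O(w^{3p})$. Thus $J(x)$ has full column rank and both subproblems are strictly convex. Their solutions are therefore unique and depend continuously on $x$.

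Now let $(\xi,\sigma)$ be the unconstrained minimizer. We compute it and then check that it is feasible. The normal equations are

$$A^TR_1+Nu^{N-1}sR_2\,(1,0,0,0)^T=0,\qquad H_s^TR_1+(u^N+Nu^{N-1}s)R_2+gR_3=0.$$

The first gives $R_1=O(w^N|R_2|)$. The second then gives

$$u^{-N}R_2=-(1+o(1))\,w^{-2N}gR_3 .\tag{27}$$

We have $|R_3|\le\|F(y)\|=O(D^\nu)$, and $g=O(w^{2N}D^{-v})$ by (21). Hence $u^{-N}R_2=O(D)$ and $A_0^{-1}R_1=O(w^{3p})$. Also $A_0^{-1}H(y)=O(\tau)$ by (22). Inverting the affine map above, we find

$$\xi=-A_0^{-1}H(y)+O(w^{3p}),\qquad \sigma=O(D).$$

Solving the triangular system with right side (22) yields

$$\begin{aligned}\xi_w/w&=(1-\rho)\tau+\epsilon/p+O(\tau^2),\\ \xi_t/t&=-\theta\rho\tau+(1/K-1/p)\epsilon+O(\tau^2),\\ \xi_z&=i\tau z+O(\tau^{3/2}).\end{aligned}\tag{28}$$

The Euclidean length of this step is $|z|\tau+o(\tau)\le3\tau$. On the other hand, Lemma 4.2, the choice of $B$ and the last inequality in (18) give

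$$\mu\|F(y)\|^\delta=(4+o(1))\,\mu w^{\nu q\delta}\ge(4+o(1))\tau .$$

The step is therefore feasible, and it equals $\bar d$.

Adding the two steps gives $w^+=w(1-\rho\tau+\epsilon/p+O(\tau^2))$ and the formula for $z^+$. The formula for $\epsilon^+$ follows from (28) and

$$1+\epsilon^+=(1+\epsilon)\,(t^+/t)\,(w^+/w)^{-\theta}.$$

Finally, (26) gives

$$s^+=s_y+\sigma=u^{-N}R_2+s_y\bigl(1-(u_y/u)^N\bigr)-Ns(\xi_w+\sigma)/u .$$

The last two terms are $O(\tau|d_u|)$ and $O(\tau|s|)$. Since $R_3=(1+o(1))BD^\nu$, (27) now gives (25). $\square$

**Lemma 4.4.** Let $w_0$ be sufficiently small, $|z_1-1|\le1/4$ and $x_{j+1}=T(x_j)$.

(i) If $x_1,\dots,x_k\in\Omega$, then $x_{k+1}$ satisfies all conditions in (21), except possibly the bound on $s$.

(ii) If all $x_k$ lie in $\Omega$, then $\{x_k\}$ is the run of Algorithm 2.1 from $x_1$. Its accumulation points form a circle of solutions $\{w=u=t=0,\ |z|=R\}$ with $R\ge1/2$.

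*Proof.* (i) By (24), $0<w^+<w$ and

$$\tau^+=\tau\bigl(1-(q-1)\rho\tau+o(\tau)\bigr).$$

Since $\chi<1$, we get $|\epsilon^+|\le(\tau^+)^{3/2}$. We also get $\sqrt\tau-\sqrt{\tau^+}\ge c\tau^{3/2}$, so $\sum_{j\le k}\tau_j^{3/2}\le C\sqrt{\tau_1}$. Because $|z^+|=|z|+O(\tau^{3/2})$, it follows that $1/2\le|z_{k+1}|\le3/2$.

(ii) Suppose that $x,x^+\in\Omega$. By (23) and (24), the actual reduction is $(2p\rho+o(1))w^{2p}\tau$. By (23) and Lemma 4.2, the first predicted reduction is $(2p+o(1))w^{2p}\tau$. Since $\bar d$ is an unconstrained least squares solution, the second predicted reduction equals $\|J(x)\bar d\|^2=O(w^{2p}\tau^2)$.

The ratio is therefore $\rho+o(1)\in(c_1,c_2)$. By induction the algorithm never stops, accepts every step and keeps $\mu_k=\mu$.

By (24), $w_k(1-\tau_k)\le w_{k+1}\le w_k(1-\rho\tau_k/2)$. The upper bound forces $w_k\to0$, and the lower bound then forces $\sum_k\tau_k=\infty$. By (21), also $u_k,t_k\to0$.

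Since $\sum_k\tau_k^{3/2}<\infty$, the modulus $|z_k|$ tends to some $R\ge1/2$. The argument of $z_k$ increases by $(1+o(1))\tau_k$ at step $k$. These increments tend to zero and have infinite sum, so every point of the circle is an accumulation point. $\square$

It remains to keep $s$ within its bound. For $v\le1$ we use a standard shooting argument.

**Theorem 4.5.** Fix the parameters of Algorithm 2.1, and let $v\in(0,1]$ and $0<\alpha\le\delta(1-(1+v)\delta)$. Then there is a map $F:\mathbb R^6\to\mathbb R^6$ satisfying Assumption 2.2 at a solution $x^*$ such that, from some starting points arbitrarily close to $x^*$, no run of Algorithm 2.1 converges. With minimum norm solutions of the subproblems, these runs are bounded and their accumulation points form a circle of solutions of radius at least $1/2$. If $v=1$ and $1/\alpha$ is an integer, $F$ can be taken to be polynomial.

*Proof.* Take the map (19). By Lemmas 4.1 and 4.4, it suffices to find orbits of $T$ that stay in $\Omega$ and start arbitrarily close to $x^*$.

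Since $v\le1$, we have $S(w)=w^{2N/v}/D$ for small $w$. At $s=\pm S(w)$, (25) becomes

$$s^+=\mp(\nu B^2+o(1))D,\qquad\text{whereas}\qquad S(w^+)=o(D).\tag{29}$$

Fix $w_1\le w_0$. Consider the starting points with $\epsilon_1=0$, $z_1=1$ and $s_1=\lambda S(w_1)$, where $\lambda\in I_1=[-1,1]$. We construct nested compact intervals $I_k$ with two properties:

- $x_1,\dots,x_k\in\Omega$ for all $\lambda\in I_k$;
- the continuous function $\lambda\mapsto s_k/S(w_k)$ maps $I_k$ onto $[-1,1]$.

Suppose that $I_k$ is given. The function $s_{k+1}/S(w_{k+1})$ is continuous on $I_k$, and by (29) it takes values below $-1$ and above $1$. Hence it maps some compact subinterval $I_{k+1}$ onto $[-1,1]$. By Lemma 4.4(i), $x_{k+1}\in\Omega$ on this subinterval.

Any $\lambda\in\bigcap_kI_k$ gives an orbit in $\Omega$. Its starting point tends to $x^*$ as $w_1\to0$. $\square$

For smaller $\delta$, the failure can be made to survive perturbations of the starting point.

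**Theorem 4.6.** Fix the parameters of Algorithm 2.1 with $0<\delta<1/4$. Then there are a polynomial map $F:\mathbb R^6\to\mathbb R^6$, a solution $x^*$ and an open set $V$ with $x^*\in\overline V$ such that no run starting in $V$ converges. With minimum norm solutions of the subproblems, each such run accumulates on a circle of solutions.

*Proof.* Use (19) with $\nu=4$ and an integer $p\ge1/(\delta(1-4\delta))$. Now $S(w)=w^N$. In the Euclidean variables, the first step satisfies

$$J(x)^T\bigl(F(x)+J(x)d\bigr)+\lambda d=0$$

for some $\lambda\ge0$. By (23) and Lemma 4.2, the $w$-component of this equation gives $\lambda=(p+o(1))w^{2p-1}/D\ge w^{2p}$.

In the $u$-column of $J(x)$, the entry belonging to $P$ is $O(w^N)$ and all other entries are $O(|s|^3)=O(w^{3N})$. The $P$-entry of $F(x)+J(x)d$ is $O(w^N)$. Hence $d_u=O(w^{2N-2p})=O(w^N)$, and (25) gives

$$s^+=O(D^4w^N)+O(\tau w^N)=o(S(w^+)).$$

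By Lemma 4.4(i), every orbit that starts in $\Omega$ with $|z_1-1|<1/4$ remains in $\Omega$. Let $V$ be the interior of this set of starting points, with the sixth coordinate free, and apply Lemma 4.4(ii). $\square$

**Corollary 4.7.** Whatever the other parameters are, Algorithm 2.1 converges locally at every solution of every real analytic system if and only if $\delta\ge1/2$. The same equivalence holds for polynomial systems. The capped algorithm converges locally at every solution of every real analytic system for all $\delta>0$.

*Proof.* If $v=1$ and $\delta\ge1/2$, then (8) holds for every $\alpha>0$. The positive assertions thus follow from Lemma 2.3(ii) and Theorem 3.3. If $\delta<1/2$, apply Theorem 4.5 with $v=1$ and $\alpha=1/p$, where $p\ge1/(\delta(1-2\delta))$ is an integer. $\square$

## 5. Conclusions

Under Hölderian continuity of the Jacobian and the linearized Hölderian error bound, inequality (8) is the exact condition that guarantees local convergence of the modified trust region method. On analytic systems, every $\delta\ge1/2$ gives local convergence with no further assumption on the solution or the iterates, and no smaller exponent does. The obstruction comes from allowing the second radius to exceed the first. Capping it removes the obstruction and preserves the convergence order in the range treated in [8].

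Our results concern solutions of (1), and do not cover stationary points with nonzero residual. We have not determined whether, for analytic systems and $1/4\le\delta<1/2$, nonconvergence near a solution can occur for a set of starting points of positive measure.

## REFERENCES

[1] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.*, 16 (2005), 531–547.

[2] M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming and P. T. Vuong, Local convergence of the Levenberg-Marquardt method under Hölder metric subregularity, *Adv. Comput. Math.*, 45 (2019), 2771–2806.

[3] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.*, 84 (1996), 497–540.

[4] S. C. Eisenstat and H. F. Walker, Globally convergent inexact Newton methods, *SIAM J. Optim.*, 4 (1994), 393–422.

[5] J. Fan, Convergence rate of the trust region method for nonlinear equations under local error bound condition, *Comput. Optim. Appl.*, 34 (2006), 215–227.

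[6] J. Fan and N. Lu, On the modified trust region algorithm for nonlinear equations, *Optim. Methods Softw.*, 30 (2015), 478–491.

[7] K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier*, 48 (1998), 769–783.

[8] J. Ma and J. Fan, On convergence properties of the modified trust region method under Hölderian error bound condition, *J. Ind. Manag. Optim.*, early access December 2021.

[9] D. Noll and A. Rondepierre, Convergence of linesearch and trust-region methods using the Kurdyka-Łojasiewicz inequality, in *Computational and Analytical Mathematics*, Springer, (2013), 593–611.

[10] E. Pauwels, The value function approach to convergence analysis in composite optimization, arXiv:1604.01654.

[11] Q. Rebjock and N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, arXiv:2303.00096.

[12] G. Valette, On subanalytic geometry, arXiv:2507.23622.
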